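# Maximum Likelihood, Limited Stability: Diamond-Norm Bounds for Rounding to a Quantum Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process tomography yields a trace-preserving candidate map that need not be completely positive and must be rounded to a quantum channel. We ask how stable this step can be, in the worst case and in the diamond norm, for channels on a $d$-dimensional system. Fix $\kappa>1$, and consider the rules that move each candidate by at most $\kappa$ times its distance from the channels. The best Lipschitz constant of such a rule is $\Omega(d)$ and $O(d\log d)$. Every rule that leaves channels unchanged, maximum likelihood included, has Lipschitz constant $\Omega(d^{2/3})$, and no family of such rules has a dimension-independent modulus of continuity. For states, in contrast, the algorithm of Smolin, Gambetta and Smith has Lipschitz constant $O(\log d)$ and a dimension-independent modulus.

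&nbsp;

*A very small cause which escapes our notice determines a considerable effect that we cannot fail to see*—Henri Poincaré

&nbsp;

Two people who analyze almost the same data expect to reach almost the same conclusion. A small recalibration should not change the answer much. In tomography this expectation must survive a nonlinear step, because the raw estimate is usually unphysical and has to be replaced by a physical one.

For states, Smolin, Gambetta and Smith [1] showed that maximum likelihood (ML) under Gaussian noise of equal variances takes one diagonalization and a shift and truncation of the eigenvalues. They expected the result to carry over readily to processes. Several rules for processes have since been developed, including projection in the 2-norm and approximations to it [2–4], projection in fidelity [5], and projection in the diamond norm [6]. Their error guarantees compare an estimate with the true channel. We compare the estimates from two nearby data sets, both unphysical. For states, the results of [7,8] give good bounds on this comparison. For channels, changing norms shows that ML has diamond-norm Lipschitz constant at most $d^{3/2}$. We know of no earlier lower bound for channels that applies to all rules.

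Our main result is that the stability of the algorithm of [1] cannot be extended to channels, however much computation is allowed. Among rules that return a nearest channel up to a fixed factor greater than one, the best Lipschitz constant is $d$, up to a logarithm. Moreover, each such rule sends some two candidates at distance $O(d^{-1/2})$ to channels at distance $\Omega(1)$.

We first define the problem and record what holds for states. We then prove the Lipschitz lower bound and construct the jumps of fixed size. Last, we give an algorithm that matches the lower bound up to a logarithm.

*Reduction to a repair problem*—Let the input $A$ have dimension $a$ and the output $B$ have dimension $b\ge2$. We identify a map $\Phi$ with its Choi matrix $\sum_{uv}|u\rangle\langle v|\otimes\Phi(|u\rangle\langle v|)$. A *candidate* is a Hermitian $M$ with $\mathrm{Tr}_BM=I$. A *channel* is a positive semidefinite candidate. Operators on $A$ are tensored with $I_B$ where needed, $\|\cdot\|$ is the operator norm, and $X_\pm=(|X|\pm X)/2$.

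For Hermitian $H$, the diamond norm [9] equals

$$\|H\|_\diamond=\max_\sigma\|\sqrt\sigma H\sqrt\sigma\|_1 ,$$

where $\sigma$ ranges over states on $A$. Write $\delta(M)$ for the diamond distance from $M$ to the channels.

A *repair* is a map $R$ from candidates to channels that fixes every channel. It is *$\kappa$-accurate*, for $\kappa\ge1$, if $\|R(M)-M\|_\diamond\le\kappa\,\delta(M)$ for all $M$. Its Lipschitz constant $L\in[1,\infty]$ is the least number such that

$$\|R(M)-R(M')\|_\diamond\le L\|M-M'\|_\diamond$$

for all candidates. Comparing $M$ with a nearest channel shows that a repair is always $(L+1)$-accurate. In the noise model of [1], ML is the 2-norm projection onto the channels, so it is a repair.

**Problem 1**: Find a repair with $\kappa$ and $L$ as small as possible.

The formula for the norm gives three facts, the last by Cauchy–Schwarz.

- **(N1)** $\|H\|_\diamond\le\|H\|_1$, and $\|\sqrt\Lambda H\sqrt\Lambda\|_1\le\mathrm{Tr}\Lambda\,\|H\|_\diamond$ for every $\Lambda\ge0$ on $A$.
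- **(N2)** $\|\mathrm{Tr}_BH\|\le\|H\|_\diamond$. If $-P\le H\le P$, then $\|H\|_\diamond\le\|\mathrm{Tr}_BP\|$.
- **(N3)** $\|UV^\dagger+VU^\dagger\|_\diamond\le2\|\mathrm{Tr}_BUU^\dagger\|^{1/2}\|\mathrm{Tr}_BVV^\dagger\|^{1/2}$.

Our examples have classical outputs, $H=\sum_jH_j\otimes|j\rangle\langle j|$. We call a channel of this form a *detector*. For such $H$ there are two more facts.

- **(N4)** $\sum_j|\langle u|H_j|v\rangle|\le\|H\|_\diamond$, since the left side is the trace norm of the image of $|u\rangle\langle v|$.
- **(N5)** If matrices $Y_j$ have norm at most $y$ and are supported on a common $p$-dimensional subspace, then $|\sum_j\mathrm{Tr}\,Y_jH_j|\le yp\|H\|_\diamond$. This follows from (N1) with $\Lambda$ the projector on that subspace.

It suffices to prove lower bounds for detectors of dimension at most $a$ with at most $b$ outcomes. Indeed, composing with fixed channels before and after gives an embedding $\mathcal I$ of the smaller problem in the larger one, and a left inverse $\mathcal P$. Both preserve channels, and neither increases the diamond norm. So $\mathcal PR\,\mathcal I$ is at least as accurate and as stable as $R$.

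*States and classical channels*—The bounds in this section follow from known results and serve as a baseline. Theorem 1.2 of [8] says that for Hermitian $X,X'$, the $k$th singular value of $|X|-|X'|$ is at most $C\|X-X'\|_1/k$, with $C$ absolute. Summing over $k$, for $p\times p$ matrices,

$$\|X_\pm-X'_\pm\|_1\le\ell_p\|X-X'\|_1,\qquad 1\le\ell_p=O(\log p).\tag{1}$$

For states ($a=1$, $b=d$), the algorithm of [1] returns $\rho=(\mu-\tau I)_+$, where $\tau\ge0$ makes the trace one. It is 1-accurate, because $\|\rho-\mu\|_1=2\,\mathrm{Tr}\mu_-$ and no state is closer.

Take two candidates with $\|\mu-\mu'\|_1=\varepsilon$ and $\tau\ge\tau'$. Put $X=\mu-\tau I$ and $X'=\mu'-\tau I$. Then $X'_+\le\rho'$ and $\mathrm{Tr}(\rho'-X'_+)\le\varepsilon$, so (1) gives $L\le\ell_d+1$.

There is also a dimension-free bound of Kosaki's type [7]. With $P,P'$ the support projectors of $X_+,X'_+$,

$$X_+-X'_+=P(X-X')P'+X_+(I-P')-(I-P)X'_+ .$$

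We have $\mathrm{Tr}X_+(I-P')\le\mathrm{Tr}\,P(X-X')(I-P')\le\varepsilon$. By Cauchy–Schwarz the middle term has trace norm at most $\sqrt\varepsilon$, and likewise the last. Hence

$$\|\rho-\rho'\|_1\le2\varepsilon+2\sqrt\varepsilon .\tag{2}$$

For diagonal candidates, $(\rho-\rho')_+\le(\mu-\mu')_+$ entrywise, so $L=1$. Treating each input separately gives $\kappa=L=1$ for classical channels of any size.

*A lower bound for every repair*—A quantum input changes the picture.

**Theorem 1**: There is an absolute constant $c>0$ such that, with $d=\min(a,b)\ge2$, every $\kappa$-accurate repair has $L\ge c\,d/\sqrt\kappa$, and every repair has $L\ge c\,d^{2/3}$.

The idea is that one violation of positivity can be produced by many different perturbations. A perturbation spread over all inputs has small diamond norm, but we can force the repair to respond to it at one matrix entry in every outcome.

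Let $n$ be the largest power of two not exceeding $d$. Consider detectors whose inputs $u$ and outcomes $j$ are strings of $\log_2n$ bits. For $j\ne0$, let $F_j|u\rangle=|u\oplus j\rangle$. Then $Q_j=(I+F_j)/2$ is a projector of rank $n/2$. Let $\mathcal H$ be the space of Hermitian tuples $(H_j)_{j\ne0}$, with the diamond norm. The averaging in the next proof goes back to Lindenstrauss [10].

**Lemma 1**: Suppose these detectors have a $\kappa$-accurate repair with $L<\infty$. Then there is a smooth $f:\mathcal H\to\mathcal H$ such that

- (a) $f$ is $4L$-Lipschitz and $\|f(H)\|_\diamond\le2\kappa\|H\|_\diamond+1$;
- (b) $Q_jf_j(H)Q_j\ge Q_jH_jQ_j$ for all $j\neq 0$;
- (c) $f(H)$ depends only on the matrices $Q_jH_jQ_j$.

*Proof:* Define a detector by $J_j=(I-Q_j)/n$ for $j\ne0$ and $J_0=I-\sum_{j\ne0}J_j\ge I/n$. Extend $H$ to $\hat H$ by setting $\hat H_0=-\sum_{j\ne0}H_j$, so that $\|\hat H\|_\diamond\le2\|H\|_\diamond$. For $s>0$ put

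$$f^s_j(H)=s^{-1}\big[R(J-s\hat H)-(J-s\hat H)\big]_j,\qquad j\neq 0 .$$

These maps vanish at $0$, satisfy (b), and have Lipschitz constant at most $2(L+1)\le4L$. By Arzelà–Ascoli they converge to some $f^0$ along a sequence $s\to0$.

Let $\mathcal K$ be the subspace of tuples with all $Q_jK_jQ_j=0$. Fix $K\in\mathcal K$ and $\eta>0$. For small $s$, a Schur complement shows that $J_j-sK_j+s\eta I\ge0$ for every $j\ne0$. The element $0$ that completes these to a candidate is also positive. This detector lies within $2s(\|H\|_\diamond+n\eta)$ of $J-s(\hat H+\hat K)$. Using accuracy, and letting $s\to0$ and then $\eta\to0$, we get

$$\|f^0(H+K)\|_\diamond\le2\kappa\|H\|_\diamond\qquad\text{for all }K\in\mathcal K .$$

Average $f^0(H+K)$ over the ball of radius $t$ in $\mathcal K$, and take a limit along a sequence $t\to\infty$. The integrand is bounded in $K$, and a fixed translation changes a vanishing fraction of the ball. So the limit satisfies (c).

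Finally, convolve with a smooth even probability density supported within distance $1/(4L)$ of $0$. Each step preserves (b) and the Lipschitz bound. The last step preserves (c) and adds at most $1$ to the norm. $\Box$

*Proof of Theorem 1:* We may assume $L<\infty$. The second claim follows from the first with $\kappa=2L$, after decreasing $c$.

For the first claim we may assume $\kappa\le n^{2/3}$. Otherwise, either $2L\ge n^{2/3}\ge n/\sqrt\kappa$ and we are done, or the repair is $n^{2/3}$-accurate. Put $r=\lfloor n/(176\kappa)\rfloor$. Since $L\ge1$, we may take $n$ large enough that $r\ge\ln n$.

Let $\Gamma_j$ be independent $n\times r$ matrices of real standard Gaussians. Put $G_j=Q_j\Gamma_j$ and $W_j=G_jG_j^\top$. By (b),

$$\mathbb E\sum_j\mathrm{Tr}\,W_jf_j(W)\ge\mathbb E\sum_j\mathrm{Tr}\,W_j^2\ge(n-1)\,r\,(n/2)^2\ge n^3r/8 .\tag{3}$$

Each column $g$ of $G_j$ has covariance $Q_j$. Gaussian integration by parts therefore replaces the factor $g_u$ in $\sum_{uv}g_u\langle u|f_j|v\rangle g_v$ by a derivative along $Q_j|u\rangle$. Summing over columns, the left side of (3) equals

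$$r\,\mathbb E\sum_j\mathrm{Tr}\,Q_jf_j(W)+\sum_{u,v}\mathbb E\sum_j\langle u|\,\partial_jf_j(W)[E_j^{uv}]\,|v\rangle .\tag{4}$$

Here $\partial_j$ is the derivative in the $j$th matrix argument, and

$$E_j^{uv}=Q_j|u\rangle\langle v|W_j+W_j|v\rangle\langle u|Q_j .$$

To bound (4) we use that the norm of a standard Gaussian $p\times q$ matrix has mean at most $\sqrt p+\sqrt q$ and variance at most $1$ [11].

Placed side by side, the $G_j$ form the average of two standard Gaussian $n\times(n-1)r$ matrices. Hence $\mathbb E\|W\|_\diamond=\mathbb E\|\sum_jW_j\|\le5nr$. By (N5) and (a), the first term of (4) is at most

$$rn(10\kappa nr+1)\le11\kappa n^2r^2\le n^3r/16 .\tag{5}$$

For the second term, fix $u,v$ and let $\xi_j$ be independent random signs. The inner sum equals

$$\mathbb E_\xi\sum_j\xi_j\langle u|\,Df_j(W)\big[(\xi_kE_k^{uv})_k\big]\,|v\rangle ,$$

where $Df$ is the full derivative. Write $h_j=\langle v|W_j|v\rangle$ and define

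$$x_j=|u\oplus j\rangle,\qquad y_j=W_j|v\rangle+h_j\big(|v\oplus j\rangle-|v\rangle\big).$$

Then $Q_jx_j=Q_j|u\rangle$ and $Q_jy_j=W_j|v\rangle$. By (c) we may replace $E_k^{uv}$ by $x_ky_k^\top+y_kx_k^\top$. The $x_j$ are orthonormal. So (N3), (N4) and (a) bound the inner sum in absolute value by $8L\|Y\|$, where $Y$ has columns $y_j$.

Rows $w$ and $w\oplus j$ of $G_j$ coincide, while different pairs of rows are independent, with entries of variance $1/2$. Thus $y_j=2h_j|v\oplus j\rangle+z_j$, where $z_j$ vanishes at $v$ and $v\oplus j$. The first summands form a matrix of norm $2h$, where $h=\max_jh_j$.

Now condition on row $v$ of every $G_j$. Splitting each pair of equal entries writes the matrix of the $z_j$ as a sum of two matrices. Each has independent centered Gaussian entries of variance at most $h/2$. By Jensen's inequality, raising the variances to $h/2$ can only increase the expected norm. Therefore

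$$\mathbb E\|Y\|\le2\,\mathbb Eh+2\sqrt{2n\,\mathbb Eh}.$$

Since $2h_j$ is a $\chi^2_r$ variable, $\mathbb Ee^{h/2}\le n2^{r/2}$. So $\mathbb Eh\le2\ln n+r\ln2\le3r$, and $\mathbb E\|Y\|\le11\sqrt{nr}$.

There are $n^2$ pairs $(u,v)$, so (3)–(5) give $n^3r/16\le88Ln^2\sqrt{nr}$. Hence $L\ge\sqrt{nr}/1408=\Omega(n/\sqrt\kappa)$. $\Box$

*Jumps of fixed size*—A large Lipschitz constant might be visible only at very small scales, as (2) shows is the case for states. For channels it is not. The next theorem requires neither continuity nor that channels be fixed exactly.

**Theorem 2**: Let $n,k$ be positive integers with $a\ge6n^2$ and $b\ge nk+1$. Let $R$ be any map from candidates to channels such that

$$\|R(M)-M\|_\diamond\le1/600\quad\text{whenever}\quad\delta(M)\le1/k .\tag{6}$$

Then there are candidates $M,M'$, each within $1/k$ of a channel, with

$$\|M-M'\|_\diamond\le\frac2{nk},\qquad\|R(M)-R(M')\|_\diamond\ge\frac1{384k}-\frac2{nk}.$$

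For a $\kappa$-accurate repair with $\kappa$ fixed and $a=b=d$ large, take $k=\lceil600\kappa\rceil$ and $n=\lfloor\sqrt{d/6}\rfloor$. An input change of $O(d^{-1/2})$ then causes an output change of $\Omega(1)$.

**Corollary**: No family of repairs $R_d$, with $a=b=d$, satisfies $\|R_d(M)-R_d(M')\|_\diamond\le\omega(\|M-M'\|_\diamond)$ for all $d,M,M'$, with a single nondecreasing function $\omega$ that tends to $0$ at $0$.

*Proof:* Choose $k$ with $\omega(1/k)+1/k\le1/600$. Then (6) holds for every $d$, and Theorem 2 gives a contradiction as $n\to\infty$. $\Box$

The same construction removes the accuracy assumption from the linear lower bound when the output is large.

**Theorem 3**: If $b\ge a^3$, every repair has $L=\Omega(a)$.

*Proof of Theorems 2 and 3:* We use a small matrix whose positivity can be switched from any of three places. For signs $g=(g_1,g_2,g_3)$ define, with $i$ taken mod 3,

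$$S(g)=\sqrt3\,I-\sum_{i=1}^3\Big(g_i|i,0\rangle\langle i,1|+|i,1\rangle\langle i+1,0|+\text{h.c.}\Big).$$

The sum is the adjacency matrix of a signed hexagon.

- If $g_1g_2g_3=-1$, its eigenvalues are $0$ and $\pm\sqrt3$, so $S(g)\ge0$. Call such $g$ *good*.
- If $g_1g_2g_3=1$, it has eigenvalue $2$, with an eigenvector $q$ whose entries are $\pm1/\sqrt6$. Then $q^\top S(g)q=\sqrt3-2<-1/4$. Call such $g$ *bad*.

Next we arrange many hexagons. Each triple $e=(e_1,e_2,e_3)\in\mathbb Z_n^3$ has one vertex in each of three disjoint classes. It also has a color and, for each $l\in\{1,2,3\}$, an $l$-cell. The two theorems use different arrangements.

| | Theorem 2 | Theorem 3 |
|---|---|---|
| vertex in class $i$ | $e$ with $e_i$ deleted | $e_i$ |
| color | $e_1+e_2+e_3$ | $(e_2-e_1,\ e_3-e_1)$ |
| an $l$-cell fixes | $e_l$ | both $e_i$ with $i\ne l$ |
| $m$ | $n$ | $n^2$ |
| $s$ | $n$ | $1$ |

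In both cases there are $m$ colors, and every vertex lies in exactly one triple of each color. An $l$-cell contains $ns$ triples. Their vertices in class $l$ are all distinct, but they meet only $s$ vertices in each other class.

Give each vertex a two-dimensional space, and let the input space be the direct sum, of dimension $6n^3/m$. There is one outcome for each color and each $t\in\{1,\dots,k\}$, and one spare outcome. Put $w=1/(4mk)$. Given signs $g^{e,t}$, define

$$M_{\text{color},t}=w\bigoplus_{e\text{ of that color}}S(g^{e,t}),$$

where each block acts on the three vertices of $e$. The spare element completes the sum to $I$. It is positive because $\|S(g)\|<4$.

Flipping $g^{e,t}_i$ changes one block by an operator of norm $2w$, supported on the class-$i$ vertex of $e$. By (N2), counting the spare outcome too,

$$\text{at most }p\text{ flips per vertex move }M\text{ by at most }4wp.\tag{7}$$

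Choose $t_e\in\{1,\dots,k\}$ uniformly and independently for each triple. Then, independently, choose $g^{e,t}$ uniformly among the bad patterns if $t=t_e$, and among the good ones otherwise. Flipping $g_1$ in every bad block gives a detector. So (7) shows that $\delta(M)\le4wm=1/k$ always.

Assume (6), and put $N(M)=R(M)-M$. Let $Y$ have the block $qq^\top$ wherever $M$ has a bad block, and vanish elsewhere. Write $\langle Y,N\rangle=\sum_j\mathrm{Tr}\,Y_jN_j$. Since $R(M)\ge0$,

$$\langle Y,N(M)\rangle\ge wn^3/4 .\tag{8}$$

Split $Y$ into nine pieces according to the classes $(i,i')$ of its rows and columns. Fix one piece, and choose $l\notin\{i,i'\}$. The signs at the two positions other than $l$ are uniform and independent of all the $t_e$. Condition on these signs.

For each $(e,t)$, exactly one bad pattern agrees with the conditioned signs. Let $Z^{e,t}$ be the $(i,i')$ part of its $qq^\top$, so $\|Z^{e,t}\|=1/3$. Our piece of $Y$ has blocks

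$$\tfrac1kZ^{e,t}+\big(\mathbf 1[t=t_e]-\tfrac1k\big)Z^{e,t}.$$

By (N5) and (6), the first summands contribute to (8) at most

$$\frac1{3k}\cdot\frac{6n^3}m\cdot\frac1{600}=\frac{wn^3}{75}.$$

Group the second summands by $l$-cells, and call the part belonging to cell $C$ by the name $Y_C$. Form $M^C$ by drawing fresh values of $t_e$ for $e\in C$ and adjusting only the signs at position $l$. This takes at most two flips per vertex, so $\|M-M^C\|_\diamond\le8w$. Also $M^C$ has the same law as $M$.

Under our conditioning, $Y_C$ has mean zero and is independent of $M^C$. As in stability arguments in learning theory [12], it follows that

$$\big|\mathbb E\langle Y_C,N(M)\rangle\big|=\big|\mathbb E\langle Y_C,N(M)-N(M^C)\rangle\big|\le\tfrac43s\Delta .$$

Here $\Delta$ is the largest value of $\|N(M)-N(M^C)\|_\diamond$ over all pieces, cells and draws. The inequality is (N5), since $Y_C$ is supported on at most $4s$ input dimensions.

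There are nine pieces, each with $n^2/s$ cells. So (8) gives

$$wn^3/4\le9wn^3/75+12n^2\Delta,$$

and hence $\Delta\ge wn/96$. Some pair therefore satisfies

$$\|M-M'\|_\diamond\le8w,\qquad\|R(M)-R(M')\|_\diamond\ge wn/96-8w .\tag{9}$$

For the first arrangement, this is Theorem 2.

For Theorem 3 we may assume $a\ge6$. Use the second arrangement with $k=n=\lfloor a/6\rfloor$, which has $n^3+1\le b$ outcomes. If (6) fails, then $L+1>n/600$. If it holds, (9) gives $L+1\ge n/768$. $\Box$

*Stable algorithm for Problem 1*—To match Theorem 1, we truncate eigenvalues after reweighting the input. The weight is chosen by maximizing a determinant, an idea familiar from Lewis's change of density [13].

Call $N$ a *patch* for $M$ if $N\ge0$ and $M+N\ge0$. Fix $1<\kappa\le2$.

1. Compute $\delta(M)$. If it is zero, return $M$. Otherwise put $\beta=\kappa\,\delta(M)/2$.
2. Among patches $N$ with $T=\mathrm{Tr}_BN<\beta I$, find one that maximizes $\det(I-T/\beta)$.
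3. Return
$$R(M)=\frac{M+N+(\beta I-T)\otimes I/b}{1+\beta}.$$

Step 1 is a semidefinite program. Step 2 is a convex program after taking the logarithm.

**Theorem 4**: For all $a\ge1$, $b\ge2$ and $1<\kappa\le2$, this algorithm defines a $\kappa$-accurate repair with $L=O\big(a\log(ab)/(\kappa-1)\big)$.

*Stability of the algorithm*—We first show that a patch of nearly minimal weighted trace is close to the minimizer.

**Lemma 2**: Let $\Lambda\ge I$ act on $A$, and put

$$N_\Lambda(M)=\Lambda^{-1/2}\big(\Lambda^{1/2}M\Lambda^{1/2}\big)_-\Lambda^{-1/2}.$$

This is a patch for $M$. For every patch $N$, the number $\gamma=\mathrm{Tr}\,\Lambda(N-N_\Lambda(M))$ is nonnegative, and

$$\|N-N_\Lambda(M)\|_\diamond\le\gamma+2\sqrt{\gamma\,\|\mathrm{Tr}_BN\|}.$$

*Proof:* Put $X=\Lambda^{1/2}M\Lambda^{1/2}$ and $\tilde N=\Lambda^{1/2}N\Lambda^{1/2}$. The first claim holds because $X_-\ge0$ and $X+X_-\ge0$. Let $P$ project on the negative eigenspace of $X$, and put $\bar P=I-P$. Then

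$$\tilde N-X_-=P(\tilde N+X)P-\bar P\tilde N\bar P+(\tilde N\bar P+\bar P\tilde N).$$

The matrices $P(\tilde N+X)P$ and $\bar P\tilde N\bar P$ are positive, and their traces sum to $\gamma$. So $\gamma\ge0$.

Conjugate the identity by $\Lambda^{-1/2}\le I$. The first two terms then have total trace norm at most $\gamma$. The bracket becomes $UV^\dagger+VU^\dagger$, with $U=\Lambda^{-1/2}\tilde N^{1/2}$ and $V=\Lambda^{-1/2}\bar P\tilde N^{1/2}$. Since $UU^\dagger=N$ and $\mathrm{Tr}\,VV^\dagger\le\gamma$, (N3) finishes the proof. $\Box$

*Proof of Theorem 4:* For a difference $H$ of two channels, Watrous [9] shows that

$$\tfrac12\|H\|_\diamond=\min\{\|\mathrm{Tr}_BZ\|:Z\ge0,\ Z\ge H\}.$$

By scaling, this holds for every Hermitian $H$ with $\mathrm{Tr}_BH=0$. Apply it to $J-M$, where $J$ is a nearest channel. We obtain a patch $N_0$ with $\|\mathrm{Tr}_BN_0\|=\delta(M)/2=\beta/\kappa$. So step 2 is feasible, and its maximum is attained by compactness.

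The output has the form $(M+\beta K)/(1+\beta)$ with $K$ a channel, and it is positive. It is therefore a channel, and

$$\|R(M)-M\|_\diamond=\beta\|K-R(M)\|_\diamond\le2\beta=\kappa\,\delta(M).$$

Put $\Lambda=(I-T/\beta)^{-1}\ge I$. First-order optimality in step 2 says that $N$ minimizes $\mathrm{Tr}\,\Lambda N$ over all patches. By Lemma 2, $N=N_\Lambda(M)$. Comparison with $N_0$ gives

$$\beta(\mathrm{Tr}\Lambda-a)=\mathrm{Tr}\,\Lambda T\le(\beta/\kappa)\,\mathrm{Tr}\Lambda,$$

so $\mathrm{Tr}\Lambda\le\theta:=2a/(\kappa-1)$.

Now take two unphysical candidates $M,M'$ at distance $\varepsilon$, and use primes for the quantities belonging to $M'$. Then $|\beta-\beta'|\le\varepsilon$. Put $\zeta=(\ell_{ab}+1)\theta\varepsilon$, and suppose for now that $\zeta\le\beta'/2$.

We pass through the patch $N''=N_\Lambda(M')$, which uses the old weight and the new data. Write $T''=\mathrm{Tr}_BN''$. By (1) and (N1),

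$$\|N-N''\|_\diamond\le\|\Lambda^{1/2}(N-N'')\Lambda^{1/2}\|_1\le\ell_{ab}\theta\varepsilon .\tag{10}$$

Let $\gamma=\mathrm{Tr}\,\Lambda(N'-N'')\ge0$. Since $N'$ is optimal for the weight $\Lambda'$,

$$\gamma\le\mathrm{Tr}\,(\Lambda-\Lambda')(T'-T'').$$

From $T=\beta(I-\Lambda^{-1})$ and its primed version,

$$T'-T''=\beta'(\Lambda^{-1}-\Lambda'^{-1})+(\beta'-\beta)(I-\Lambda^{-1})+(T-T'').$$

Put $\Theta=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$ and $x=\|I-\Theta\|$. The first summand contributes

$$-\beta'\,\mathrm{Tr}\big[(I-\Theta)^2\Theta^{-1}\big]\le-\beta'x^2/(1+x).$$

The second contributes at most $x\theta\varepsilon$. By (10), the third contributes at most $x\ell_{ab}\theta\varepsilon$. Thus

$$0\le\gamma\le x\zeta-\frac{\beta'x^2}{1+x}.$$

Because $\zeta\le\beta'/2$, this forces $x\le1$. Then $\gamma\le x\zeta-\beta'x^2/2\le\zeta^2/(2\beta')$. Lemma 2 now gives $\|N'-N''\|_\diamond\le\zeta/4+\sqrt2\,\zeta$, and with (10),

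$$\|N-N'\|_\diamond\le3\zeta .$$

Taking $M=M'$ shows that the maximizer in step 2 is unique. Subtracting the two instances of step 3 and using (N2),

$$\|R(M)-R(M')\|_\diamond\le\varepsilon+2\|N-N'\|_\diamond+2|\beta-\beta'|\le7\zeta .\tag{11}$$

It remains to treat an arbitrary pair of candidates. If the segment joining them contains a channel, accuracy gives $\|R(M)-R(M')\|_\diamond\le(1+\kappa)\varepsilon$. Otherwise $\beta$ is bounded below on the segment, and we apply (11) along a fine subdivision. In both cases $L\le7(\ell_{ab}+1)\theta$. $\Box$

*Discussion*—For fixed $\kappa>1$ and $b\ge a$, Theorems 1 and 4 place the optimal Lipschitz constant between $\Omega(a)$ and $O(a\log ab)$. For $b\ge a^3$, Theorem 3 shows that giving up accuracy gains at most the logarithm. For $a=b=d$ with no accuracy requirement, we leave a gap between $d^{2/3}$ and $d\log d$.

If accuracy is not required, one diagonalization already achieves $L=O(a\log ab)$. Use step 3 with $N=M_-$ and $\beta=\|\mathrm{Tr}_BN\|$, and apply (1), (N1) and the first inequality of (11).

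Randomization does not avoid the lower bounds. The mean of a randomized rule inherits their hypotheses, and the distance between two means is at most the expected distance under any coupling.

All of our bounds concern the worst case, and we have not optimized the constants. They do not say that typical Gaussian data are unstable. They do show that the obstruction lies in the quantum input. States obey the dimension-free bound (2), and classical channels can be repaired by a contraction, yet no dimension-free bound exists even for measurements.
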